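# Optimal Approximation of Complementary&Competitive Influence Objectives with Bounded Witnesses

Claude

*Autonomous unpublished manuscript*

***Abstract*—Influence problems with several cascades are usually sorted by monotonicity and submodularity. We determine the best approximation ratio for a class of such problems without using either property. A fixed number of campaigns share one cardinality budget. In each realization, a user's gain depends on which candidate sets are hit, and a bounded number of the selected candidates can match that gain. Each problem in this class has a constant α, its Poisson ratio. One algorithm achieves α − ε, up to an inverse-polynomial additive error, and no larger ratio is achievable unless NP ⊆ BPP. For campaigns with their own edge probabilities, this covers every nonnegative utility of non-blocking campaigns. It also covers every payoff and priority order of mutually blocking seeded cascades that spread at least as easily as the existing ones. For ally-boosting and rival-preventing, with positive weights on both and each assistant dedicated to one campaign, one non-monotone priority order has threshold exactly (e − 1)/(2e − 1).**

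## I. Introduction

Suppose that an ally cascade reaches node B and a rival cascade reaches node D at the same time. Both point to a node G, from which only a boosted message can reach a large audience. Take the C²IC model of Shi et al. [1] with priority $C_r^-\succ C_a^+\succ C_r\succ C_a$. An assistant at B wins the audience. A second assistant at D loses it again, because the preventing cascade occupies G. If B and D are replaced by sets of nodes, the gain is proportional to

$$\mathbb 1[S\text{ hits }B]\cdot\mathbb 1[S\text{ misses }D],$$

which is neither monotone nor submodular.

Shi et al. seek one framework for complementary and competitive effects, and give four algorithms according to monotonicity and submodularity. We ask whether a single algorithm can be optimal regardless of these properties. The example suggests which property to use instead: whatever a set gains at one user, a single member of it (or the empty set) gains at least as much. We allow a bounded number of such *witnesses* and prove three results.

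- Every problem with bounded witnesses, as defined in Section III, has an exact approximation threshold, and one algorithm attains it (Theorem 1).
- The same threshold holds on networks, in the two spread models of Section II (Theorem 2).
- For several problems the threshold has a closed form (Theorem 3).

**Earlier work.** For a single cascade the threshold is $1-1/e$ [2], [3]. For interacting cascades, the sandwich strategy [4], used in [1] and [5], gives data-dependent bounds. Garimella et al. [6] obtain $(1-1/e)/2$ for balancing two campaigns. Hardness results for particular multi-cascade objectives appear in [5] and [7].

The closest tight results concern coverage with a monotone concave function of the number of hits [8], [9]. Our gains depend only on whether sets are hit, but they may combine many sets, be non-monotone and take negative values. Raghavendra [10] shows that one algorithm is optimal for every constraint satisfaction problem, by reduction from Unique Games. There, a constraint involves boundedly many variables and there is no budget.

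We borrow reverse sampling from [11], the multi-prover construction from [3], and the Poisson comparison from [8], [9]. Turning a bad fractional solution into a reduction follows [10]. Hiding a large mean in a rare event is familiar from hardness of learning [12]. The additional difficulty here is that, without concavity, a solution could profit from spending its budget unevenly. Lemma 4 rules this out.

**Scope.** Our exact positive thresholds for assistants assume that each assistant is dedicated to one campaign, whereas an assistant in [1] acts on either campaign. We do not treat orders in which an assisted cascade ranks below its original. The algorithm is polynomial, but not near-linear.

## II. Influence Spread Models

There are $m$ campaigns, where $m$ is fixed. A *candidate* is a pair $(v,i)$ of a node and a campaign, and $i$ is its *role*. We select at most $k$ candidates. Objectives are divided by the number of nodes.

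### A. Exposure Model

Each campaign spreads by the independent cascade (IC) model with its own edge probabilities. Campaigns do not block one another. Selecting $(v,i)$ makes $v$ a seed of campaign $i$. We consider two versions, with and without initial seeds in the input.

Fix a rational utility $u:2^{[m]}\to[0,1]$. A user reached by exactly the campaigns in $Z$ contributes $u(Z)$. The objective is the expected total utility.

### B. Priority Model

There are *existing* cascades $C_1,C_2,\dots$, with given disjoint seed sets and common edge probabilities $p$. There are also *controlled* cascades $D_1,\dots,D_m$, where $D_i$ has its own probabilities $p^i\ge p$.

Fix a priority order on the cascades and a rational payoff $w$ for each. Inactive nodes have payoff 0, and payoffs are scaled to differ by at most 1. A node permanently adopts the first cascade that reaches it, with ties decided by priority. The objective is the expected total payoff minus its value at $S=\emptyset$. Existing seeds are not candidates. We consider two modes.

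**Seeding.** Selecting $(v,i)$ offers $D_i$ to $v$ at time 0.

**Assisting.** There are $m$ existing cascades, and $D_i\succ C_i$ is the assisted version of $C_i$. If $(v,i)$ is selected and $v$ would adopt $C_i$, it adopts $D_i$ instead. The model may prescribe $p^i=p$ for some campaigns, which we call *unboosted*.

C²IM with dedicated assistants is the assisting mode with controlled cascades $C_a^+$ and $C_r^-$, the latter unboosted. Its payoffs are $w(C_a)=w(C_a^+)=\lambda$, $w(C_r)=\lambda-1$ and $w(C_r^-)=0$.

In the assisting mode, call an order *clean* if every $D_j$ strictly between some $C_i$ and $D_i$ is unboosted and has $C_j\succ C_i$. The three M-S orders of [1] are clean. So is every order that places each $D_i$ directly above $C_i$.

### C. Realizations

In the priority model, draw a uniform number in $[0,1]$ for each edge $e$. The edge is *live* if the number is below $p_e$, and *open to $D_i$* if it is below $p_e^i$. Every cascade crosses live edges.

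An *offer* $(t,Y)$ means that cascade $Y$ reaches a node at time $t$. Earlier offers are better, simultaneous offers are compared by priority, and receiving no offer is worst. Let $b(v)$ be the best offer to $v$ when $S=\emptyset$.

***Lemma 1:*** Fix a realization and a set $S$.

(a) The best offer to $v$ is at least $b(v)$, with equality if it belongs to an existing cascade.

(b) If $v$ is $D_i$-active, there is $s\in S$ of role $i$ such that $v$ is $D_i$-active under every set of role-$i$ candidates containing $s$.

(c) In the assisting mode, if $j$ is unboosted and $v$ is offered $(t,D_j)$, then $b(v)\ge(t,C_j)$.

*Proof:* Every cascade crosses live edges, and an assistant only raises priority. By induction, a live path of length $t$ from a seed of $C_j$ to $v$ therefore guarantees an offer of at least $(t,C_j)$, under any set including $\emptyset$.

The offer $b(v)$ arrives along such a path, which gives the inequality in (a). Any offer of an existing cascade, or of an unboosted assisted cascade, also arrives along such a path. This gives the equality in (a), and (c).

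For (b), trace $D_i$ back to the selected candidate $s=(v_0,i)$ that started it. We obtain a path $v_0,\dots,v_l=v$, open to $D_i$, on which $v_j$ adopts $D_i$ at time $t+j$. By (a), $(t+j,D_i)>b(v_j)$ for all $j$, and in the assisting mode $b(v_0)=(t,C_i)$.

Now select any set of role-$i$ candidates containing $s$. By (a), a node whose best offer exceeds its value of $b$ adopts $D_i$. Thus $v_0$ is $D_i$-active by time $t$, through such an offer or through $s$. Inductively, $v_j$ is $D_i$-active by time $t+j$. ■

## III. Problem Definition

***Definition 1 (Rule):*** A rule is a rational-valued function $F:\{0,1\}^d\to[-1,1]$ with $F(0)\ge0$, in which each input $j$ has a role $\tau(j)\in[m]$. It is *$r$-witnessed* if for every $z$ there is $z'\le z$ with at most $r$ ones and $F(z')\ge F(z)$.

A *family* $\mathcal F$ is a set of $r$-witnessed rules, for fixed $m$ and $r$. It may be infinite, and $d$ may be unbounded. We exclude the trivial case in which no rule takes a positive value.

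***Definition 2 (Sketch):*** Let $X$ be a set of candidates, partitioned by role into $X_1,\dots,X_m$. A sketch $R$ consists of a rule $F\in\mathcal F$ and disjoint, possibly empty sets $N_j\subseteq X_{\tau(j)}$. The *hit pattern* of $S$ is $z_j=\mathbb 1[S\cap N_j\ne\emptyset]$, and $gain(S,R)=F(z)$.

***Problem 1 ($\mathcal F$-IM):*** We are given $X$, $k\le|X|$, and a polynomial-time sampler of sketches whose gains can be evaluated in polynomial time. Maximize $h(S)=\mathbb E[gain(S,R)]$ subject to $|S|\le k$.

Both spread models give instances of Problem 1, by sampling a realization and a uniform root node.

- In the exposure model, $N_i$ consists of the role-$i$ candidates that reach the root. The rules are $F_I(z)=u(I\cup\{i:z_i=1\})$, where $I$ is the set of campaigns whose initial seeds reach the root. They are $m$-witnessed. Without initial seeds the family is $\{F_\emptyset\}$.
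- In the priority model, a rule is given by a deterministic network, a root, and a list of distinct candidates as inputs. Its value is the change in the root's payoff. These rules are 1-witnessed by Lemma 1. The sampled sets $N_j$ are singletons.

A ratio $\beta$ is *achievable* if, for each fixed $\varepsilon>0$, some algorithm returns with probability at least $2/3$ a feasible set with

$$h(S)\ge(\beta-\varepsilon)OPT-\eta,$$

in time polynomial in the input size and $1/\eta$. The guarantee becomes multiplicative when $OPT$ is at least inverse-polynomial. A problem has *threshold* $\alpha$ if $\alpha$ is achievable and no larger ratio is achievable unless NP ⊆ BPP.

***Definition 3 (Poisson ratio):*** A *profile* $P$ consists of positive shares $\kappa_1,\dots,\kappa_m$ summing to 1, and a finitely supported distribution of triples $(F,\rho,\mu)$. Here $F\in\mathcal F$, $\rho$ is a vector of nonnegative rates, and $\mu$ is a distribution on $\{0,1\}^d$ with $\mathbb E_\mu z_j\le\rho_j$. All numbers are rational.

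Let $A(P)=\mathbb E[F(z)]$ with $z\sim\mu$. For $t\in\mathbb R_{\ge0}^m$, let $B_P(t)=\mathbb E[F(z)]$ where, given the triple, the $z_j$ are independent and

$$\Pr[z_j=1]=1-\exp(-t_{\tau(j)}\rho_j).$$

Define

$$B(P)=\max_{t\ge0,\ \kappa\cdot t\le1}B_P(t),\qquad \alpha(\mathcal F)=\inf_{P:\,A(P)>0}\frac{B(P)}{A(P)}.$$

Thus $A(P)$ is the value of coordinated hits, while $B(P)$ is the value of independent hits with the best intensity for each role. Taking $t=0$ shows $B(P)\ge0$. Concentrating a profile on the maximum of one rule shows $\alpha(\mathcal F)\le1$.

***Theorem 1:*** For every family $\mathcal F$, the threshold of $\mathcal F$-IM is $\alpha(\mathcal F)$. Algorithm 1 achieves it without knowing its value.

***Theorem 2:*** Each of the following network problems has threshold equal to the Poisson ratio of its family:

1. the exposure model, with any fixed utility;
2. the seeding mode, with any fixed payoffs and priority order;
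3. the assisting mode, with any fixed payoffs and clean order.

## IV. Problem Solution

### A. Witness Relaxation

Let $\mathcal R$ be a sample of sketches, and let $\Phi(S)$ be the average gain of $S$ on it. The linear program below has a variable $x_s\ge0$ for each candidate. For each $R\in\mathcal R$, it also has a distribution $\nu_R$ on the sets $T\subseteq X$ with $|T|\le r$.

$$\max\ \frac1{|\mathcal R|}\sum_{R\in\mathcal R}\mathbb E_{T\sim\nu_R}[gain(T,R)]\quad\text{s.t.}\quad x(X)\le k,\qquad \Pr_{T\sim\nu_R}[s\in T]\le x_s\ \ \forall s,R.$$

Here $x(N)=\sum_{s\in N}x_s$. The program has polynomial size. Its optimum $LP$ is nonnegative, and every $S\subseteq X$ satisfies

$$\Phi(S)\le LP\cdot\max\{1,|S|/k\}.\tag{1}$$

To see this, put $a=1/\max\{1,|S|/k\}$ and $x=a\mathbb 1_S$. Each sketch has a set $T\subseteq S$ of size at most $r$ with gain at least that of $S$: take one element of $S\cap N_j$ for each one in the witness $z'$. Let $\nu_R$ choose this set with probability $a$, and $\emptyset$ otherwise.

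### B. LP-Poisson Algorithm

**Algorithm 1:** LP-Poisson$(X,k,\varepsilon,\eta)$

1. Sample $O(|X|/\eta^2)$ sketches.
2. If $k<\varepsilon^{-3}$, maximize $\Phi$ by enumeration and return the result.
3. Compute a rational optimal solution $(x,\nu)$ of the linear program.
4. Set $\kappa_i=(1-\varepsilon)x(X_i)/k+\gamma$, where $\gamma\ge\varepsilon/m$ makes the shares sum to 1.
5. For each $t\in(\eta/k)\mathbb Z_{\ge0}^m$ with $\kappa\cdot t\le1$, draw $\lceil9/\eta\rceil$ sets. In each draw, include every $s\in X_i$ independently with probability $1-\exp(-(1-\varepsilon)^2t_ix_s)$.
6. Return the best set under $\Phi$ among $\emptyset$ and the drawn sets of size at most $k$.

***Lemma 2:*** For fixed rational $\varepsilon\in(0,1)$ and any $\eta\in(0,1)$, Algorithm 1 runs in time polynomial in the input size and $1/\eta$. With probability at least $2/3$, it returns $S$ with $h(S)\ge(\alpha(\mathcal F)-3\varepsilon)OPT-5\eta$.

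*Proof:* Write $\alpha=\alpha(\mathcal F)$. Since $t_i\le m/\varepsilon$, the grid has polynomial size. By Hoeffding's inequality and a union bound, with probability at least $0.9$ we have $|\Phi(S)-h(S)|\le\eta$ for all $S$. Assume this holds. Then Step 2 is correct, and (1) gives $LP\ge OPT-\eta$. If $LP=0$ or $\alpha<3\varepsilon$, comparison with $\emptyset$ proves the claim.

Otherwise, form a profile $P$ with shares $\kappa$. Choose $R\in\mathcal R$ uniformly and set $\rho_j=(1-\varepsilon)^2x(N_j)$. Let $\mu$ produce the hit pattern of $T\sim\nu_R$ with probability $(1-\varepsilon)^2$, and 0 otherwise. Then $A(P)\ge(1-\varepsilon)^2LP$.

Because the sets $N_j$ are disjoint, a set $S$ drawn with intensity $t$ has $\mathbb E\Phi(S)=B_P(t)$. Round a maximizing $t$ down to the grid. This changes the law of $S$ by at most $(\eta/k)x(X)\le\eta$ in total variation. For this grid point,

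$$\mathbb E\Phi(S)\ge\alpha(1-\varepsilon)^2LP-2\eta,\qquad \operatorname{Var}|S|\le\mathbb E|S|\le(1-\varepsilon)k.$$

If $|S|>k$, then $|S|-\mathbb E|S|\ge\varepsilon|S|$. Hence

$$\mathbb E\Big[\frac{|S|}{k}\mathbb 1[|S|>k]\Big]\le\frac{\operatorname{Var}|S|}{\varepsilon^2k^2}\le\varepsilon .$$

Replace oversized sets by $\emptyset$. By (1), the resulting mean is at least $(\alpha-3\varepsilon)LP-2\eta$.

A variable in $[-1,1]$ is at least its mean minus $\eta$ with probability at least $\eta/3$. So one of the draws reaches this value with probability at least $1-e^{-3}$. Passing from $\Phi$ and $LP$ to $h$ and $OPT$ loses at most $2\eta$ more. ■

## V. Matching Hardness

***Lemma 3:*** Fix a profile $P$ and $\zeta>0$. Given a budget and the uniform distribution on an explicit list of sketches with rules from $P$, it is NP-hard to distinguish $OPT\ge A(P)-\zeta$ from $OPT\le B(P)+\zeta$.

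We use the following consequence of the PCP theorem [13] and parallel repetition [14], applied to the regular formulas of [3]. For every $\delta>0$ there are finite alphabets $\Sigma,\Sigma'$ for which this problem is NP-hard. The input is a biregular bipartite graph on $U\cup W$, with $|U|\ge2$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. An edge is satisfied if $\pi_e$ maps the label of its endpoint in $U$ to that of its endpoint in $W$. One must distinguish:

- **Yes:** some labeling satisfies all edges.
- **No:** every labeling satisfies at most a $\delta$ fraction of the edges.

### A. Construction

Write $\kappa_i=K_i/K$ with positive integers $K_i$ and $K$. Let $\bar\rho$ be the largest value of $\sum_j\rho_j$ in $P$. Let $\eta$ be the reciprocal of a large integer.

For each triple, define a random count vector $n$. With probability $1-\eta$, draw $n$ from $\mu$. Otherwise, round each number $(\rho_j-(1-\eta)\mathbb E_\mu z_j)/\eta$ randomly to a neighboring integer, preserving its mean. Then $n\ge0$ and $\mathbb En=\rho$.

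Choose a positive integer $L_1$ that is at least $2K\bar\rho^2/\eta$ and at least every possible value of $\sum_jn_j$. Define $\eta^{-4}$ *scales* by $L_{a+1}=L_a/\eta^4$, and let $L_*$ be the largest. Choose an integer $T\ge L_*$ with $L_*^22^{1-T}\le\eta$, and put $\delta=\eta/(K^2L_*^4)$.

A *site* is a tuple $\mathbf u\in U^T$. The candidates of role $i$ are the tuples $(i,a,\mathbf u,\sigma)$ with $a\in[K_i]$ and $\sigma\in\Sigma^T$. The budget is $k=K|U|^T$. A *prover* is a tuple $(\mathbf u,a_1,\dots,a_m)$ with $a_i\in[K_i]$.

A sketch is generated as follows.

1. Choose a scale $L$, a position $g\in[T]$ and a vertex $v\in W$ uniformly.
2. Independently for $\ell=1,\dots,L$, choose a uniform edge $e_\ell$ at $v$. Then choose a uniform prover $p_\ell$ whose site has the other endpoint of $e_\ell$ in position $g$.
3. Independently draw a triple $(F,\rho,\mu)$ from $P$.
4. Independently for each $y\in\Sigma'$, draw a count vector $n$. Then draw a uniform map $\xi_y:[L]\to\{0,\dots,d\}$ that takes each value $j\ge1$ exactly $n_j$ times.
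5. For each $p_\ell=(\mathbf u,a_1,\dots,a_m)$ and each $\sigma$, let $j=\xi_{\pi_{e_\ell}(\sigma_g)}(\ell)$. If $j\ge1$, put $(\tau(j),a_{\tau(j)},\mathbf u,\sigma)$ into $N_j$.

If two provers have the same site, make all $N_j$ empty instead. This has probability at most $\eta$, and it ensures that the $N_j$ are always disjoint. Note that $\Pr[\xi_y(\ell)=j]=\rho_j/L$ given the scale and the triple.

There are polynomially many outcomes, and their probabilities have a polynomially bounded common denominator. We can therefore list them with repetitions.

### B. Analysis

Fix a set $S$ with $|S|\le k$. For a prover $p=(\mathbf u,a_1,\dots,a_m)$, define its lists and its *load* by

$$S_i(p)=\{\sigma:(i,a_i,\mathbf u,\sigma)\in S\},\qquad \Lambda(p)=\sum_i\kappa_i|S_i(p)|.$$

A uniform prover has expected load $|S|/k\le1$. By biregularity, each $p_\ell$ is uniform. The next lemma turns this average bound into a bound for almost every sketch.

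***Lemma 4:*** With probability at least $1-4\eta$, all $L$ provers have load at most $\eta^3L$, and their average load is at most $1+\eta$.

*Proof:* By Markov's inequality and a union bound, some load exceeds $L/\eta$ with probability at most $\eta$.

The intervals $I_L=(\eta^3L,L/\eta]$ are disjoint for different scales. Given $L$, some load lies in $I_L$ with probability at most $\eta^{-3}\mathbb E[\Lambda\mathbb 1[\Lambda\in I_L]]$. These expectations sum to at most 1. Averaging over the $\eta^{-4}$ scales gives probability at most $\eta$.

Now fix $L$ and put $\varphi=\Lambda\mathbb 1[\Lambda\le\eta^3L]$. Then $\mathbb E\varphi\le1$ and $\operatorname{Var}\varphi\le\eta^3L$. The coordinates of a uniform site are independent, so the projections $\mathbb E[\varphi\mid u_g]-\mathbb E\varphi$ are orthogonal. Thus

$$\sum_{g=1}^T\operatorname{Var}\big(\mathbb E[\varphi\mid u_g]\big)\le\operatorname{Var}\varphi .$$

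Given $g$, a prover depends on $v$ only through $u_g$. Jensen's inequality therefore gives $\operatorname{Var}(\mathbb E[\varphi\mid g,v])\le\operatorname{Var}(\varphi)/T$. The provers are independent given $(g,v)$, so

$$\operatorname{Var}\Big(\frac1L\sum_\ell\varphi(p_\ell)\Big)\le\Big(\frac1T+\frac1L\Big)\operatorname{Var}\varphi\le2\eta^3 .$$

By Chebyshev's inequality, this average exceeds $1+\eta$ with probability at most $2\eta$. ■

*Proof of Lemma 3:* In the Yes case, fix a satisfying labeling. For each $(i,a,\mathbf u)$, select the candidate whose $\sigma$ lists the labels of $\mathbf u$. This uses exactly $k$ candidates. All selected labels in a sketch project to the label $y$ of $v$. When the sites are distinct, $N_j$ is therefore hit exactly when $\xi_y$ takes the value $j$. Hence $OPT\ge A(P)-4\eta$.

In the No case, fix a feasible $S$ and define

$$Y_{\ell,i}=\{\pi_{e_\ell}(\sigma_g):\sigma\in S_i(p_\ell)\},\qquad Y_\ell=\bigcup_iY_{\ell,i}.$$

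We first show that the $Y_\ell$ are usually disjoint. Fix $L$ and $g$. To label $u\in U$, draw a uniform prover with $u$ in position $g$, choose a uniform $\sigma$ from the union of its lists, and use $\sigma_g$. Use any label if the union is empty. To label a vertex of $W$, choose a uniform incident edge, label its other endpoint by a fresh run of this procedure, and project.

A prover of load at most $L$ has at most $KL$ list entries. This random labeling therefore satisfies an expected fraction of edges that is at least

$$(KL)^{-2}\Pr[Y_1\cap Y_2\ne\emptyset,\ \Lambda(p_1)\le L,\ \Lambda(p_2)\le L].$$

This fraction is at most $\delta$. By a union bound, two provers of load at most $L$ have intersecting sets $Y_\ell$ with probability at most $K^2L^4\delta\le\eta$.

Consequently, with probability at least $1-6\eta$, the sites are distinct, the conclusion of Lemma 4 holds, and the $Y_\ell$ are disjoint. Fix such an outcome of Steps 1 and 2, and put

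$$t_i=\frac1L\sum_\ell|Y_{\ell,i}|.$$

Then $\kappa\cdot t\le1+\eta$, and $t$ does not depend on the triple drawn in Step 3.

Fix that triple. Each $y\in\bigcup_\ell Y_\ell$ belongs to one prover $\ell$ and hits at most one set. It hits $N_j$ with probability $\rho_j/L$ if $y\in Y_{\ell,\tau(j)}$, and with probability 0 otherwise. Different values of $y$ act independently.

Replace the hit indicators of each $y$ by independent Poisson variables with the same means. If these means sum to $a$, the total variation error is $a(1-e^{-a})\le(\bar\rho/L)^2$. There are at most $2KL$ values of $y$, so the total error is at most $\eta$. After the replacement, the hit counts are independent Poisson variables with means $t_{\tau(j)}\rho_j$.

Averaging over the triple, the conditional expected gain is at most $B_P(t)+2\eta$. The vector $t/(1+\eta)$ is feasible in Definition 3 and has coordinates at most $K$. Passing to it lowers the total rate by at most $\eta K\bar\rho$, so $B_P(t)\le B(P)+2\eta K\bar\rho$. Since $B(P)\ge0$,

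$$h(S)\le B(P)+(8+2K\bar\rho)\eta .$$

As $K$ and $\bar\rho$ depend only on $P$, a small enough $\eta$ proves the lemma. ■

*Proof of Theorem 1:* Lemma 2 shows that $\alpha(\mathcal F)$ is achievable. If $\beta>\alpha(\mathcal F)$, choose $P$ and $\varepsilon$ with $A(P)>0$ and $B(P)<(\beta-\varepsilon)A(P)$. For small constants $\zeta$ and $\eta$, an algorithm achieving $\beta$ separates the two cases of Lemma 3. ■

### C. From Sketches to Networks

*Proof of Theorem 2:* Achievability follows from Lemma 2, and does not require a clean order. For hardness, we realize the lists of Lemma 3 as networks with probabilities in $\{0,1\}$. Fix a small constant $\eta$. Repeat the list until it has $Q\ge(k+|X|)/\eta$ sketches, and create one node for each candidate in $X$.

**Exposure model.** Create one node per sketch. If its rule is $F_I$, make it an initial seed of the campaigns in $I$. Connect each member of $N_i$ to it by an edge open only to campaign $i$. A selection outside $X$ affects only its own node. The total utility of any feasible $S$ is thus within $k+|X|$ of $Q\,h(S\cap X)$, and the gap is preserved.

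**Priority model.** Create a seed for each existing cascade. In the assisting mode, connect the seed of $C_i$ by live edges to the candidate nodes of role $i$.

For each sketch, make a private copy of the network defining its rule. Feed its former seeds from the corresponding new seeds by live paths of length 2. Attach $M$ leaves to its root by live edges.

Consider an input $j=(v,i)$. In the seeding mode, put $t_j=0$. In the assisting mode, Lemma 1(a) shows that the input has no effect unless $b(v)=(t_j,C_i)$ for some $t_j\ge1$; ignore it otherwise.

Connect all members of $N_j$ to a private collector node. Connect the collector to $v$ by a private path whose offer arrives at time $t_j+2$. These edges are live in the assisting mode, and open only to $D_i$ in the seeding mode. The path delivers $D_i$ exactly when $N_j$ is hit.

For selections in $X$, we claim that the copy behaves as its rule prescribes, two steps later. This is immediate in the seeding mode. In the assisting mode, argue by induction on time, omitting the shift. If $N_j$ is missed, the path delivers $b(v)$ or nothing, which has no effect by Lemma 1(a). If $N_j$ is hit, consider the best offer to $v$ from inside the copy.

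- If it equals $b(v)$, both the path and an assistant make $v$ adopt $D_i$.
- Otherwise it is a better offer of a controlled cascade. By cleanness and Lemma 1(c), it cannot lie strictly between $(t_j,C_i)$ and $(t_j,D_i)$. So neither the path nor an assistant changes the outcome.

This proves the claim. Each copy, with its private paths, has a bounded number of non-leaf nodes. Choose $M$ at least $1/\eta$ times this bound.

Given any feasible network solution, let $S$ consist of the candidate nodes that adopt the controlled cascade of their own role. Then $|S|\le k$. Selections elsewhere affect at most $k$ copies. Hence the total payoff gain is $QM(h(S)\pm O(\eta))$, and every feasible $S\subseteq X$ can be realized. The gap is again preserved. ■

***Remark 1:*** Cleanness is unnecessary for a profile whose input nodes have only seeds as in-neighbors, because the second case above never occurs. The reduction also applies to undedicated assistants, because each candidate node receives only its own campaign.

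## VI. Effect of Utilities and Priority Settings

Put

$$c=1-\frac1e,\qquad \beta_m=\frac1{m+\frac1{e-1}}.$$

Thus $\beta_1=1-1/e$ and $\beta_2=(e-1)/(2e-1)\approx0.387$.

***Theorem 3:*** The thresholds in Table I are exact. The parameters $\theta\ge2$ and $0<\lambda<1$ are fixed rationals.

**TABLE I. Exact Thresholds**

| | Problem | Threshold |
|---|---|---|
| 1 | Exposure model, two campaigns, no initial seeds; utility proportional to $0,1,\theta$ for zero, one, two exposures | $\min\{2,\ 2c+(\theta-2)c^2\}/\theta$ |
| 2 | Exposure model, two campaigns, initial seeds; utility 1 for both or neither, and 0 otherwise [6] | $\beta_2$ |
| 3 | Seeding mode, any order, $w(D_i)>0$ and $w(D_i)\ge w(C_j)$ for all $i,j$ | $\beta_m$ |
| 4 | C²IM with dedicated assistants and $C_r^-\succ C_a^+\succ C_r\succ C_a$ | $\beta_2$ |
| 5 | C²IM, dedicated or not, with $C_a^+\succ C_a$ and $C_r^-\succ C_a\succ C_r$ | $0$ |

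Rows 4 and 5 comprise the three orders called nM-S in an early version of [1]. The fuller version lists them as non-submodular. Row 5 excludes the early version's $1/e$ guarantee for two of them, unless NP ⊆ BPP.

### A. Complementary Campaigns

*Proof of Row 1:* Put $\gamma=\theta-2$ and $q(a)=1-e^{-a}$. Up to scaling, the rule is $z_1+z_2+\gamma z_1z_2$. Let $\alpha$ be the claimed threshold, and note that $\alpha\le c$.

For the upper bound, take equal shares and $\rho=(a,a)$. Let $\mu$ produce $(1,1)$ with probability $a$, and $(0,0)$ otherwise. Since $q$ is increasing, concave and log-concave, $t=(1,1)$ is optimal. The ratio is $(2q(a)+\gamma q(a)^2)/(\theta a)$. Take $a=1$ or $a\to0$.

For the lower bound, use $t=(1,1)$. If $\mu$ has marginals $a\le b$, its value is at most $a+b+\gamma a$. The rule is monotone, so it suffices to show

$$\Delta(a,b)=q(a)+q(b)+\gamma q(a)q(b)-\alpha(a+b+\gamma a)\ge0 .$$

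This function is concave in each variable, so $\Delta(a,b)\ge\min\{\Delta(a,a),\Delta(0,1),\Delta(1,1)\}$. We have $\Delta(0,1)=c-\alpha\ge0$. On the diagonal, with $y=q(a)\in[0,c]$,

$$\Delta(a,a)=2y+\gamma y^2+\alpha\theta\ln(1-y).$$

Its derivative in $y$ is concave and nonnegative at 0. Its minimum is therefore at an endpoint, and both endpoint values are nonnegative. ■

### B. Balanced Exposure

*Proof of Row 2:* The rules are $\mathbb 1[z_1=z_2]$, $z_1$, $z_2$ and 1. In any profile, the first rule contributes at most $B_P(0)$ to $A(P)$. The others contribute at most $B_P(1,1)/c$. Hence $A(P)\le(1+1/c)B(P)=B(P)/\beta_2$.

Conversely, take $\kappa_1=1-\delta$ and two triples with weights in ratio tending to $1:1/c$. The first has rule $\mathbb 1[z_1=z_2]$, rates $(\delta^{-2},0)$ and pattern $(0,0)$. The second has rule $z_1$, rate 1 and pattern 1.

Before normalizing the weights, $A(P)\to1+1/c$ as $\delta\to0$. Each triple contributes at most $1+o(1)$ to $B_P(t)$. The first contributes $o(1)$ if $t_1\ge\delta$, and the second does so otherwise. ■

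### C. Mutually Blocking Cascades

***Lemma 5:*** Let $\mathcal F$ be 1-witnessed.

(a) Suppose that each rule, with inputs of all roles other than $i$ set to 0, is a multiple $g_i\ge0$ of the OR of some set $J_i$ of inputs. Then $\alpha(\mathcal F)\ge\beta_m$.

(b) Suppose that for each $i$ the family contains a positive multiple of $z_i\prod_{j>i}(1-z_j)$, where $z_j$ has role $j$. Then profiles on these rules give $\alpha(\mathcal F)\le\beta_m$.

*Proof:* For (a), put $y_i=\mathbb E[g_i\min\{1,\sum_{j\in J_i}\rho_j\}]$. The witness property gives $A(P)\le\sum_iy_i$. Using only role $i$, at intensity $1/\kappa_i$, gives $B(P)\ge(1-e^{-1/\kappa_i})y_i$. Since $e^{1/\kappa}-1\ge(e-1)/\kappa$ for $0<\kappa\le1$,

$$A(P)\le B(P)\sum_i\Big(1+\frac1{e^{1/\kappa_i}-1}\Big)\le\frac{B(P)}{\beta_m}.$$

For (b), let $\kappa_i=\delta$ for $i>1$. In rule $i$, give $z_i$ rate 1 and the other inputs rate $\delta^{-2}$. Let $\mu$ set only $z_i$ to 1. Weight the rules so that their contributions to $A(P)$ tend to $1/c,1,\dots,1$, up to normalization.

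For a feasible $t$, consider the largest $i$ with $t_i\ge\delta$, if one exists. As $\delta\to0$, that rule contributes at most $1+o(1)$, and every other rule contributes $o(1)$. Thus $B(P)/A(P)\le1/(m-1+1/c)+o(1)=\beta_m+o(1)$. ■

*Proof of Row 3:* Lemma 1 and the payoff assumption give the hypothesis of Lemma 5(a). For rule $i$ in Lemma 5(b), use a path from input $i$ to the root that is open only to $D_i$ and passes a gate node at time 2. Connect each input $j>i$ directly to the gate by an edge open only to $D_j$. Any such input occupies the gate first and leaves the root inactive. ■

### D. Ally-Boosting and Rival-Preventing

In the networks below, each input node has one incoming edge, which is live and comes from its campaign's seed. Remark 1 therefore applies.

*Proof of Row 4:* Boosting alone cannot reduce a payoff, since $C_a^+$ has the largest payoff. By Lemma 1(a) and (c), a node that adopts $C_r^-$ at time $t$ has $(t,C_r)\le b(v)<(t,C_r^-)$. No existing cascade lies strictly between these two, so $b(v)=(t,C_r)$ and the gain is $1-\lambda$. Together with Lemma 1(b), this verifies the hypothesis of Lemma 5(a).

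For the upper bound, a preventing input with a live edge to the root gives $(1-\lambda)z_r$. Next, connect a preventing input to a gate by a live edge. Connect a boosting input to the gate, and the gate to the root, by edges open only to $C_a^+$. The priority order gives the rule $\lambda z_a(1-z_r)$. Apply Lemma 5(b). ■

*Proof of Row 5:* We again have the rule $(1-\lambda)z_r$. Add to its network a live path of length 2 from the ally seed to the root. Since $C_r^-\succ C_a\succ C_r$, the rule becomes $-\lambda z_r$.

Choose these two rules with probabilities $\lambda$ and $1-\lambda$. Give both rate 1, and give them patterns 1 and 0 respectively. Then $A(P)=\lambda(1-\lambda)>0$, while $B_P(t)=0$ for every $t$. ■

## References

[1] Q. Shi, W. Tian, W. Yang, M. Xue, C. Wang, and M. Wu, "Jointly complementary&competitive influence maximization with concurrent ally-boosting and rival-preventing," arXiv:2302.09620.

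[2] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," in *KDD*, 2003.

[3] U. Feige, "A threshold of ln n for approximating set cover," *Journal of the ACM*, vol. 45, 1998.

[4] W. Lu, W. Chen, and L. V. S. Lakshmanan, "From competition to complementarity: comparative influence diffusion and maximization," *PVLDB*, vol. 9, 2015.

[5] G. Tong, W. Wu, and D.-Z. Du, "On misinformation containment in online social networks," in *NeurIPS*, 2018.

[6] K. Garimella, A. Gionis, N. Parotsidis, and N. Tatti, "Balancing information exposure in social networks," in *NeurIPS*, 2017.

[7] R. Becker, F. Corò, G. D'Angelo, and H. Gilbert, "Balancing spreads of influence in a social network," in *AAAI*, 2020.

[8] S. Barman, O. Fawzi, and P. Fermé, "Tight approximation guarantees for concave coverage problems," in *STACS*, 2021.

[9] S. Dudycz, P. Manurangsi, J. Marcinkowski, and K. Sornat, "Tight approximation for proportional approval voting," in *IJCAI*, 2020.

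[10] P. Raghavendra, "Optimal algorithms and inapproximability results for every CSP?" in *STOC*, 2008.

[11] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier, "Maximizing social influence in nearly optimal time," in *SODA*, 2014.

[12] V. Feldman, V. Guruswami, P. Raghavendra, and Y. Wu, "Agnostic learning of monomials by halfspaces is hard," *SIAM Journal on Computing*, vol. 41, 2012.

[13] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *Journal of the ACM*, vol. 45, 1998.

[14] R. Raz, "A parallel repetition theorem," *SIAM Journal on Computing*, vol. 27, 1998.
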